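# A Sharp Bound for the Loss of Naïve Bayes Under Interactions of Bounded Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The Naïve Bayes classifier keeps the first order term of the Bahadur expansion and discards the interactions. We ask how much it can lose when the discarded interactions involve at most $k$ features at a time but are otherwise arbitrary. The answer is expressed through the nominal error, the probability of error that the independence model predicts for itself. For two classes, the true error is at most an absolute constant times the $k$th root of the nominal error. The constant does not depend on $k$, the dimension, the alphabets, the marginals or the priors. For every $k\geq2$ the loss against the Bayes classifier can be of this size. We also prove a Hölder inequality with exponent $4k+4$ in place of the dimension, which gives bounds with explicit constants.

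**Keywords:** naïve Bayes, Bahadur distribution, plug-in classifier, half-space, Hölder inequality

## 1. Introduction

A model of independent features supplies both a classifier and a prediction of how often that classifier errs. We call this prediction the nominal error. Under unrestricted dependence it can be very misleading, since repeating one informative feature many times drives the nominal error to zero without adding information.

Ekdahl and Koski (2006) study the loss of Naïve Bayes from two directions. In their Examples 1, 3, 5 and 6 they use the expansion of Bahadur (1961), single out the distributions of order $k$, and bound the loss by the size of the discarded terms. In their Section 7 they allow arbitrary dependence and rely on the inequality $f(x)^d\leq\prod_i f(x_i)$, whose exponent is the number of features. Together these suggest a question. Does the *order* of the interactions control the loss by itself, whatever their number and size, with $k$ taking the role of $d$?

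We show that it does. For two classes of order $k\geq2$ and nominal error at most $\delta$, the worst-case loss is $\delta^{1/k}$ up to absolute constants. This follows from a comparison between a distribution $f$ of order $k$ and the product $\hat f$ of its marginals: there is an absolute constant $K$ such that
$$f(A)\leq K\hat f(A)^{1/k}\quad\text{for every half-space }A.$$

The general bounds for plug-in classifiers use a distance between the true distribution and the model. Van Ryzin (1966) and Glick (1972) use the Kolmogorov distance of variation, and Yang et al. (2024) give refined bounds in Kullback-Leibler divergence. De la Peña et al. (2006) use Bahadur type representations to compare tail probabilities under dependence and independence, with terms involving the $\chi^2$ distance. These distances can be arbitrarily close to their suprema already for binary features of order two, and then they give no information.

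Other results need further structure. If all marginal probabilities are bounded away from zero, hypercontractivity (O'Donnell, 2014, Chapters 9 and 10) compares $f(A)$ with $\hat f(A)^\gamma$ for all events and any $\gamma<1$. Its constants diverge as feature values become rare. Chernoff bounds for sparse dependency graphs (Janson, 2004) apply to voting classifiers (Helmbold and Long, 2012, Section 6.1), but at order two every pair of features may be dependent. Kuncheva and Hoare (2008) give a tight bound for two binary features, and Bickel and Levina (2004) treat well conditioned Gaussian classes. Anoulova et al. (1996) study how to learn a nearly optimal classifier for Bahadur classes. To our knowledge, no earlier bound for Naïve Bayes depends only on the order and the nominal error.

## 2. Organization

Section 3 fixes the notation. Section 4 gives two examples, which show what a bound can achieve and why distances between distributions do not suffice. Section 5 proves the Hölder inequality and derives explicit performance bounds. Section 6 proves the inequality for half-spaces. Section 7 uses it to determine the worst-case loss.

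## 3. Notation, Interaction Order and Nominal Error

Let $X=(X_i)_{i=1}^d$ take values in a finite product set $\mathcal X=\times_i\mathcal X_i$. For a probability mass function $f$ we write $f_i$ for its marginals and $\hat f(x)=\prod_i f_i(x_i)$. For a set $I$ of coordinates, $x_I=(x_i)_{i\in I}$, and $f(x_I)$ is the marginal probability of $x_I$. When considering a single distribution we delete the values of marginal probability zero, so that $\hat f>0$. Logarithms are natural.

**Definition 1** *A function has degree at most $k$ if it is a sum of functions that each depend on at most $k$ coordinates. A probability mass function $f$ is of order $k$ if $f/\hat f$ has degree at most $k$.*

For binary features these are the $k$th order Bahadur distributions, except that we allow $f$ to have zeros. Order one means $f=\hat f$, and every distribution is of order $d$.

The class $C$ takes values in $\{1,\dots,M\}$ with probabilities $P(c)>0$. The Bayes classifier maximizes $P(c)f(x|c)$, and the Naïve Bayes classifier $\hat c(x)$ maximizes $P(c)\hat f(x|c)$. Ties go to the smallest label. Their probabilities of error are $P_e^*$ and $P_e$, so the loss in probability of correct classification is $P_e-P_e^*$.

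**Definition 2** *The nominal error of Naïve Bayes is*
$$\hat P_e=\sum_c P(c)\sum_{x:\,\hat c(x)\neq c}\hat f(x|c).$$

It depends only on the priors and the marginals. For binary expert votes it is the quantity estimated by Berend and Kontorovich (2015).

**Definition 3** *A half-space is a set $\{x:\sum_i a_i(x_i)\geq t\}$, where the $a_i$ are arbitrary real functions.*

On the support of $\hat f(\cdot|c)$, let $A_{cc'}$ be the set where Naïve Bayes prefers $c'$ to $c$. It is a half-space with $a_i=\log\big(f_i(\cdot|c')/f_i(\cdot|c)\big)$. Indeed, since the space is finite, we can replace $\log0$ by a sufficiently negative number, and a strict inequality by a weak one with a shifted threshold.

## 4. Examples of Naïve Bayes Under Interactions of Low Order

The first example supplies the lower bound.

**Example 1** Let $k\geq2$, $d=k+1$ and $0<\eta\leq1/4$, with binary features and two equally likely classes.

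- In class 1, $X_{k+1}=0$ and $X_1=\dots=X_k$, the common value being 1 with probability $\eta$.
- In class 2, $X_1=\dots=X_k=1$, and $X_{k+1}=0$ with probability $2\eta^k$.

Both classes are of order $k$. Their product approximations overlap only at $(1,\dots,1,0)$, where they equal $\eta^k$ and $2\eta^k$. Naïve Bayes assigns this point to class 2. Hence
$$\hat P_e=\eta^k/2,\qquad P_e=\eta/2,\qquad P_e^*=\eta^k,\qquad P_e-P_e^*\geq\eta/4. \tag{1}$$
Flipping each bit independently with a small probability makes both distributions positive. It preserves their order and changes the three errors arbitrarily little.

The second example shows that a distribution of order two can be almost singular to its first order term.

**Example 2** Fix $0<\varepsilon<1/2$ and let $n$ be large. Put $d=2n$ and $p=1/(n\varepsilon^2)$, and let $\mu$ be the law of $d$ independent Bernoulli($p$) variables. Define
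$$h=1+\frac{1-2\varepsilon}{np^2}\sum_{j=1}^n(x_{2j-1}-p)(x_{2j}-p)+\frac{\varepsilon^3}{2}\sum_{i\neq j}(x_i-p)(x_j-p).$$
Write $W=\sum_jx_{2j-1}x_{2j}$ and $\xi=\varepsilon^2\sum_i(x_i-p)$. Using $(x_i-p)^2=(1-2p)(x_i-p)+p(1-p)$ we get
$$h-\frac{(1-2\varepsilon)W}{np^2}=\varepsilon(1+p)-\Big(1-2\varepsilon+\frac{\varepsilon(1-2p)}2\Big)\xi+\frac{\xi^2}{2\varepsilon}\geq\varepsilon-|\xi|+\frac{\xi^2}{2\varepsilon}>0.$$
Thus $f=h\mu$ is a positive distribution of order two with $\hat f=\mu$, and
$$f(W\geq1)\geq1-2\varepsilon,\qquad \hat f(W\geq1)\leq np^2\longrightarrow0.$$
The comparison for half-spaces therefore extends neither to increasing events nor to quadratic threshold sets.

Now take two equally likely classes, given by $f$ and by its image under flipping all bits. In both classes the Kolmogorov distance to the model is at least $1-2\varepsilon-o(1)$. Nevertheless, Corollary 7 below shows that $P_e\to0$.

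## 5. An Explicit Performance Bound

In this section $\mu$ is any positive product distribution, and the marginals of $\nu$ need not agree with those of $\mu$. The first lemma replaces hypercontractivity. Complex analytic estimates for functions of low degree on the uniform cube have been developed by Eskenazis and Ivanisvili (2020). The estimate we need holds for every $\mu$.

**Lemma 4** *Let $\nu=h\mu$ be a probability mass function with $h$ of degree at most $n$. Let $b_i:\mathcal X_i\to[-1,1]$ satisfy $E_\mu b_i=0$. Then for $0<z<1$,*
$$E_\nu\prod_i\frac{1+b_i/z}{1+b_iz}\leq z^{-n}. \tag{2}$$

**Proof** The functions $\varphi_i(z)=(z+b_i)/(1+b_iz)$ are analytic and bounded by one in the unit disc. Hence so is $\Phi=E_\nu\prod_i\varphi_i$. If a summand $g$ of $h$ depends only on the coordinates in $T$, with $|T|\leq n$, then
$$E_\mu\Big[g\prod_i\varphi_i\Big]=E_\mu\Big[g\prod_{i\in T}\varphi_i\Big]\prod_{i\notin T}E_\mu\varphi_i.$$
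Each factor $E_\mu\varphi_i$ vanishes at zero, so $z^{n-d}\Phi(z)$ is analytic in the disc. By the maximum principle it is bounded by one, which gives (2). ■

**Lemma 5** *Let $\nu=h\mu$ be a probability mass function with $h$ of degree at most $k$. For all real functions $a_i$,*
$$\operatorname{Var}_\nu\Big(\sum_i a_i(X_i)\Big)\leq(4k+4)\sum_i\operatorname{Var}_\nu a_i(X_i).$$

**Proof** Consider first a density of degree at most $n$ with respect to the uniform distribution of $\epsilon\in\{-1,1\}^d$. Let $s_i$ be the mean of $\epsilon_i$ under this density, and take $b_i=s_i\epsilon_i/2$. Both sides of (2) equal one at $z=1$. Comparing their derivatives there gives
$$n\geq\sum_iE\frac{2b_i}{1+b_i}=\sum_i\frac{s_i^2/2}{1-s_i^2/4}\geq\frac12\sum_is_i^2. \tag{3}$$

Next let $H$ be an even density of degree at most $2k$ on this cube. Put $T=\sum_i\Delta_i\epsilon_i$ for real numbers $\Delta_i$, and $\sigma^2=E_HT^2$. If $\sigma>0$, then $H(T+\sigma)^2/(2\sigma^2)$ is a density of degree at most $2k+2$ under which $T$ has mean $\sigma$. By (3) and the Cauchy-Schwarz inequality,
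$$E_HT^2\leq(4k+4)\sum_i\Delta_i^2. \tag{4}$$

Finally, for $x,x'\in\mathcal X$, let $x^\epsilon$ have $i$th coordinate $x_i$ if $\epsilon_i=1$ and $x_i'$ otherwise. The function $h(x^\epsilon)h(x^{-\epsilon})$ is nonnegative, even and of degree at most $2k$ in $\epsilon$. With $\Delta_i=a_i(x_i)-a_i(x_i')$, inequality (4) gives
$$\sum_\epsilon h(x^\epsilon)h(x^{-\epsilon})\Big[\Big(\sum_i\epsilon_i\Delta_i\Big)^2-(4k+4)\sum_i\Delta_i^2\Big]\leq0.$$
Average over independent $x,x'$ with law $\mu$. For every $\epsilon$, the pair $(x^\epsilon,x^{-\epsilon})$ has the same law as $(x,x')$, and $\epsilon_i\Delta_i=a_i(x_i^\epsilon)-a_i(x_i^{-\epsilon})$. Each term therefore averages to $2\operatorname{Var}_\nu(\sum_ia_i)-2(4k+4)\sum_i\operatorname{Var}_\nu a_i$. ■

In particular, the correlation matrix of a Bahadur distribution of order $k$ has no eigenvalue above $4k+4$.

The hypothesis of Lemma 5 is preserved when $\nu$ is reweighted by a positive product function. Passing from such a variance bound to concavity is a known step in the theory of entropic independence (Anari et al., 2021). The resulting inequality has the form of that of Finner (1992), under a different hypothesis.

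**Theorem 6** *Let $f$ be of order $k$ and put $q=4k+4$. For all nonnegative functions $g_i$,*
$$E_f\prod_ig_i(X_i)\leq\prod_i\big(E_f\,g_i(X_i)^q\big)^{1/q}.$$

**Proof** By continuity and scaling assume $g_i>0$ and $E_fg_i^q=1$. For $0\leq u\leq1$ put $G_i=1-u+ug_i^q$ and $\Psi(u)=\log E_f\prod_iG_i^{1/q}$. Let $\nu$ be the distribution proportional to $f\prod_iG_i^{1/q}$, and let $a_i=(g_i^q-1)/G_i$. By Lemma 5,
$$\Psi''(u)=q^{-2}\operatorname{Var}_\nu\Big(\sum_ia_i\Big)-q^{-1}\sum_iE_\nu a_i^2\leq0.$$
Since $\Psi(0)=\Psi'(0)=0$, we have $\Psi(1)\leq0$. ■

Taking indicators gives
$$f(x)^{4k+4}\leq\prod_if_i(x_i). \tag{5}$$
This removes the dimension from inequality (35) of Ekdahl and Koski (2006). Class 1 of Example 1 shows that the exponent must be at least $k$.

**Corollary 7** *Let every class be of order $k$, and put $q=4k+4$. Let $\rho_i(c,c')=\sum_v\sqrt{f_i(v|c)f_i(v|c')}$, and let $m_c$ be a mode of $f(\cdot|c)$. Then*
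$$P_e\leq\sum_c P(c)\sum_{c'\neq c}\Big(\sqrt{P(c')/P(c)}\,\prod_i\rho_i(c,c')\Big)^{1/q}$$
*and*
$$P_e-P_e^*\leq2\sum_cP(c)\big(1-f(m_c|c)^q\big).$$

**Proof** Put $g_i=\big(f_i(\cdot|c')/f_i(\cdot|c)\big)^{1/(2q)}$. On $A_{cc'}$ we have $\prod_ig_i\geq(P(c)/P(c'))^{1/(2q)}$. Markov's inequality and Theorem 6 give the first bound.

For the second, Theorem 5 of Ekdahl and Koski (2006) states that $P_e-P_e^*\leq\sum_cP(c)\sum_x|f(x|c)-\hat f(x|c)|$. The inner sum is at most $2-2\min\big(f(m_c|c),\hat f(m_c|c)\big)$. Now apply (5). ■

## 6. Bounding the Probability of a Half-Space

Theorem 6 compares true probabilities with Chernoff bounds under independence, and these bounds can be far larger than the nominal probabilities. We now make the comparison with the nominal probabilities themselves, and obtain the exact exponent.

We split a sum into a truncated part and its excesses. The truncated part obeys a comparison with exponent $3/4$ at every order. Among the excesses only $k$ at a time need to be treated as dependent, and they are responsible for the exponent $1/k$. The letter $K$ denotes absolute constants that may change from line to line.

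**Lemma 8** *Let $\nu$, $\mu$ and $n$ be as in Lemma 4. Suppose $0<z\leq1/2$, and let $r_i:\mathcal X_i\to[0,1/z]$ satisfy $E_\mu r_i=1$. Then*
$$E_\nu\prod_ir_i\leq z^{-n}\exp\Big(4z^2\sum_i\operatorname{Var}_\mu r_i\Big).$$

**Proof** Fix $i$. For $0\leq\kappa\leq1$ put $g=\kappa r_i$ and $b=z(g-1)/(1-z^2g)$. Then $-z\leq b\leq1$, and
$$\frac{1+b/z}{1+bz}=g,\qquad\frac{1-z^2}{z}\,b=g-1+\frac{z^2(g-1)^2}{1-z^2g}.$$
The mean $E_\mu b$ is negative at $\kappa=0$ and nonnegative at $\kappa=1$, so it vanishes at some $\kappa_i\in(0,1]$. Since $1-z^2g\geq1/2$,
$$1-\kappa_i\leq2z^2\big(\kappa_i^2\operatorname{Var}_\mu r_i+(1-\kappa_i)^2\big)\leq2z^2\kappa_i\operatorname{Var}_\mu r_i+\frac{1-\kappa_i}2.$$
Thus $1/\kappa_i\leq1+4z^2\operatorname{Var}_\mu r_i$. Lemma 4 gives $E_\nu\prod_i\kappa_ir_i\leq z^{-n}$, and the claim follows. ■

For the rest of the section fix $f$ of order $k$, put $\mu=\hat f$ and $h=f/\mu$, and fix real functions $a_i$. The *mass* of a set of pairs $(i,v)$, with $v\in\mathcal X_i$, is the sum of $\mu_i(v)$ over the set.

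We first choose the truncation. It ensures that an exponential reweighting can change one coordinate strongly only if its total divergence is large.

**Lemma 9** *There are truncations $\tilde a_i=\min(a_i,\bar a_i)$, with constants $\bar a_i$, that have the following properties.*

*(a) The pairs with $\tilde a_i(v)<a_i(v)$ have mass at most $k/3$.*

*(b) Let $\mu'$ be a product distribution with $\mu_i/2\leq\mu_i'\leq2\mu_i$. Let $L$ be a proper subset of the coordinates, and let $\theta\geq0$. Put*
$$r_i=\frac{e^{\theta\tilde a_i}}{E_{\mu'}e^{\theta\tilde a_i}},\qquad R=\max_{i\notin L}\max_v r_i(v),\qquad D=\sum_{i\notin L}E_{\mu'}[r_i\log r_i].$$
*Then $R\leq72^4\big(1+(D+|L|)/k\big)^4$.*

**Proof** For $j\geq1$ put $\varepsilon_j=32^{-j}$. Let $m_{ij}$ be the largest number with $\mu_i(a_i\geq m_{ij})\geq\varepsilon_j$, so that $\mu_i(a_i>m_{ij})<\varepsilon_j$. Start from $a_i^{(0)}=a_i$. At stage $j$ let $\tau_j$ be the least $\tau\geq0$ such that
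$$\sum_i\mu_i\big(a_i^{(j-1)}>m_{ij}+\tau\big)\leq k4^{-j},$$
and set $a_i^{(j)}=\min(a_i^{(j-1)},m_{ij}+\tau_j)$. For large $j$ we have $m_{ij}=\max a_i$ for all $i$, and nothing changes. Let $\tilde a_i$ be the final functions. Summing $k4^{-j}$ proves (a).

For (b), suppose that $R\geq2\varepsilon_j^{-2}$ for some $j$. On $\{a_i\geq m_{ij}\}$ the function $\tilde a_i$ is within $\tau_j$ of its maximum. Hence $R\leq2e^{\theta\tau_j}/\varepsilon_j$. It follows that $e^{-\theta\tau_j}\leq\varepsilon_j$, and in particular $\tau_j>0$.

By the minimality of $\tau_j$, the pairs with $a_i^{(j)}(v)=m_{ij}+\tau_j$ have mass greater than $k4^{-j}$. Later stages alter pairs of mass at most $k4^{-j}/3$, and each coordinate contributes less than $\varepsilon_j$. So the pairs with $i\notin L$ and $\tilde a_i(v)=m_{ij}+\tau_j$ have mass at least $\frac23k4^{-j}-|L|\varepsilon_j$. On these pairs
$$r_i(v)\geq\frac1{e^{-\theta\tau_j}+2\varepsilon_j}\geq\frac1{3\varepsilon_j}>e^2.$$

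Write $\psi(r)=r\log r-r+1\geq0$. Then $D=\sum_{i\notin L}E_{\mu'}\psi(r_i)$, and $\psi(r)\geq r$ for $r\geq e^2$. Therefore
$$D\geq\frac12\Big(\frac23k4^{-j}-|L|\varepsilon_j\Big)\frac1{3\varepsilon_j}=\frac{k8^j}9-\frac{|L|}6.$$
This is impossible for the least $j\geq1$ with $8^j>9(D+|L|)/k$. For that $j$ we thus have $R<2\varepsilon_j^{-2}\leq8^{4j}$, and also $8^j\leq72\big(1+(D+|L|)/k\big)$. ■

Fix these truncations. Put $y_i=a_i-\tilde a_i$, $B_i=\{v:y_i(v)>0\}$ and $p_i=\mu_i(B_i)$, so that $\sum_ip_i\leq k/3$. We call a configuration $x_I$ *large* if $x_i\in B_i$ for all $i\in I$. This includes the empty configuration. Write $S_I$, $\tilde S_I$ and $Y_I$ for the sums over $i\in I$ of $a_i$, $\tilde a_i$ and $y_i$.

From now on $\mu'$ is the product distribution defined by
$$\mu_i=(1-p_i/2)\,\mu_i'+\tfrac12\mu_i\mathbf 1_{B_i}. \tag{6}$$
It satisfies $\mu_i/2\leq\mu_i'\leq2\mu_i$, and $\mu_i'\geq\mu_i$ outside $B_i$. Moreover $\prod_i(1-p_i/2)\geq e^{-k}$, so $\mu'(x_I)\leq e^k\mu(x_I)$ for every $x_I$.

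The next lemma treats the truncated part. Its lower bound on a tail probability is the classical change of measure argument, as in Shannon et al. (1967).

**Lemma 10** *Let $\pi_L(s)=\mu'(\tilde S_{L^c}\geq s)$. Let $\nu$ be a distribution on the coordinates in $L^c$ whose density with respect to $\mu'$ has degree at most $2k$. Then for every $s$,*
$$\nu(\tilde S_{L^c}\geq s)\leq K^{k+|L|}\,\pi_L(s)^{3/4}.$$

**Proof** We may assume $0<\pi_L(s)<1/2$. With the notation of Lemma 9 put $\ell=\sum_{i\notin L}\log r_i$. By continuity we can choose $\theta>0$ so that $\{\tilde S_{L^c}\geq s\}$ has probability $1/2$ under the product distribution $e^\ell\mu'$. This event has the form $\{\ell\geq\ell_0\}$. Under $e^\ell\mu'$ the variable $\ell$ has mean $D$ and median $\ell_0$. Let $V$ be its variance.

For $0<r\leq R$ we have
$$(r-1)^2\leq2R\,\psi(r),\qquad r\log^2r\leq(2+\log R)\,\psi(r).$$
The first inequality follows from $\psi''\geq1/R$. With $r=e^x$, the second follows from $\tanh(x/2)\leq x/2$ for $x\geq0$, and from $e^{-x}\geq1-x+x^2/2$ for $x\leq0$. Consequently
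$$\sum_{i\notin L}\operatorname{Var}_{\mu'}r_i\leq2RD,\qquad V\leq(2+\log R)D.$$

By Chebyshev's inequality, $\{\ell_0\leq\ell\leq D+2\sqrt V\}$ has probability at least $1/4$ under $e^\ell\mu'$. Hence
$$\pi_L(s)\geq\tfrac14e^{-D-2\sqrt V}.$$
A median is within one standard deviation of the mean, so $\ell_0\geq D-\sqrt V$. Markov's inequality and Lemma 8 with $z=1/(12R)$ give
$$\nu(\ell\geq\ell_0)\leq e^{-D+\sqrt V}(12R)^{2k}e^{D/16}.$$
Since $3\sqrt V\leq D/8+18(2+\log R)$, we obtain
$$\frac{\nu(\ell\geq\ell_0)}{\pi_L(s)^{3/4}}\leq K^kR^{20k}e^{-D/16}.$$
By Lemma 9, $R^{20k}\leq K^ke^{80|L|}(1+D/k)^{80k}$. The claim follows because $(1+u)^{80}e^{-u/16}$ is bounded for $u\geq0$. ■

We turn to the excesses. An excess can be reproduced either in its own coordinate or in one of many others, and the next lemma assigns it a rank that accounts for both possibilities. Part (a) adapts the argument that $e$ times the geometric mean of dependent $p$-values is a $p$-value (see Vovk and Wang, 2020). Part (b) uses a discrete form of the moving knife procedure (Dubins and Spanier, 1961).

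**Lemma 11** *For integers $n\geq1$ and large configurations $x_J$ with $|J|\leq k$ there are numbers $U_n(x_J)\in(0,1]$, nonincreasing in $n$, with the following properties.*

*(a) For $0<w\leq e^{-k}$ there are functions $\phi_{n,i}\geq0$ on $B_i$, depending on $w$, such that*
$$\sum_i\sum_{v\in B_i}\mu_i(v)\phi_{n,i}(v)\leq\frac{en}{k}\,w^{1/k},$$
*and $\sum_{i\in J}\phi_{n,i}(x_i)\geq1$ whenever $U_n(x_J)\leq w$.*

*(b) If $L\cap J=\emptyset$ and $n\geq|L|+3k$, then $\mu'\big(Y_{L^c}\geq Y_J(x_J)\big)\geq4^{-k}U_n(x_J)$.*

**Proof** Put $\sigma_i(y)=\mu_i(y_i\geq y)$. For $v\in B_i$ and $y=y_i(v)$, let $u_{n,i}(v)$ be the largest $u\in(0,1]$ such that
$$\sigma_i(y)\geq u\qquad\text{or}\qquad\sum_j\min\big(u,\sigma_j(y)\big)\geq nu. \tag{7}$$
Define $U_n(x_J)=\prod_{i\in J}u_{n,i}(x_i)$. It is nonincreasing in $n$.

(a) Fix $s\in(0,1]$ and consider the pairs with $u_{n,i}(v)<s$, if there are any. For each of them both conditions in (7) fail at $u=s$. Let $y^*$ be their least excess. The failure of the first condition shows that the pairs in coordinate $i$ have mass at most $\min(s,\sigma_i(y^*))$. The failure of the second at $y^*$ then shows that their total mass is at most $ns$.

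Put $u=ew^{1/k}\leq1$ and $\phi_{n,i}=k^{-1}\max\big(0,\log(u/u_{n,i})\big)$. Integrating the bound $ns$ against $ds/s$ over $(0,u)$ gives the first assertion. If $U_n(x_J)\leq w$, then
$$k\sum_{i\in J}\phi_{n,i}(x_i)\geq|J|\log u-\log w\geq k\log u-\log w=k.$$

(b) For $j\in J$ write $u_j=u_{n,j}(x_j)$ and $\eta_j=y_j(x_j)$. We construct disjoint sets $G_j\subseteq L^c$ with
$$\sum_{i\in G_j}\sigma_i(\eta_j)\geq u_j. \tag{8}$$
If the first condition in (7) holds at $u_j$, take $G_j=\{j\}$. Every other $j$ gives coordinate $i$ the weight $\min(1,\sigma_i(\eta_j)/u_j)$. Its total weight outside $J\cup L$ is at least $2k$.

Add the coordinates outside $J\cup L$ to a set, one at a time. As soon as the set has weight at least one for some $j$ not yet served, call it $G_j$ and begin a new set. A completed set has weight less than two for every $j$ still waiting. Hence all of them are served, and (8) holds.

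Under $\mu'$, the probability that $y_i\geq\eta_j$ for some $i\in G_j$ is at least $1-e^{-u_j/2}\geq u_j/4$. These events are independent, and together they imply $Y_{L^c}\geq Y_J(x_J)$. ■

**Theorem 12** *There is an absolute constant $K$ such that, for every $k\geq1$, every $f$ of order $k$ and every half-space $A$,*
$$f(A)\leq K\,\hat f(A)^{1/k}.$$

**Proof** Let $A=\{\sum_ia_i\geq t\}$ and $\delta=\mu(A)$. We may assume $k\geq2$ and $\delta>0$. Put $I(x)=\{i:x_i\in B_i\}$ and $N=|I(X)|$. The proof has five steps.

*1. The number of excesses.* Lemma 8 with $r_i=(1+\mathbf 1_{B_i})/(1+p_i)$ and $z=1/2$ gives $E_f2^N\leq2^ke^{2k/3}\leq4^k$. Given $X_i=v$, the other coordinates again have a density of degree at most $k$ with respect to $\mu$. Hence
$$E_f2^N\leq4^k,\qquad E_f[2^N\mid X_i=v]\leq8^k. \tag{9}$$
In particular, $f(N\geq jk\mid X_i=v)\leq2^{3-j}$ for all integers $j\geq0$.

*2. An exceptional event.* Let $w>0$ be a number to be chosen later. Let $Z$ be the event that some $J\subseteq I(X)$ with $|J|\leq k$ has $U_n(X_J)\leq w$, where $n=(\lfloor N/k\rfloor+4)k$. If $w\leq e^{-k}$, Lemma 11(a) gives
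$$\mathbf 1_Z\leq\sum_{j\geq0}\mathbf 1\{N\geq jk\}\sum_{i\in I(X)}\phi_{(j+4)k,i}(X_i).$$
Since $f$ and $\mu$ have the same marginals,
$$f(Z)\leq\sum_{j\geq0}2^{3-j}(j+4)\,ew^{1/k}=80e\,w^{1/k}. \tag{10}$$
For $w>e^{-k}$ this bound is trivial.

*3. A moment of the ranks.* Give each large $x_J$ with $|J|\leq k$ the weight $f(x_J)$. By (9), the total weight is at most $4^k$, and the configurations containing a pair $(i,v)$ have weight at most $8^k\mu_i(v)$.

Let $n\geq k$ and $s>0$. The configurations with $U_n\leq s$ have weight at most $8^ke(n/k)s^{1/k}$. This follows from Lemma 11(a) when $s\leq e^{-k}$, and from the total weight otherwise. Use $U^{-3/4}=\frac34\int_U^\infty s^{-7/4}ds$ and $1/k\leq1/2$ to obtain
$$\sum_{\substack{x_J\text{ large},\ |J|\leq k\\U_n(x_J)>w}}f(x_J)\,U_n(x_J)^{-3/4}\leq3e\,8^k\,\frac nk\,w^{1/k-3/4}. \tag{11}$$

*4. A fixed configuration of excesses.* For a large $x_I$ let $F(x_I)=\{I(X)=I,\ X_I=x_I\}$. These events partition $\mathcal X$, and $Z$ is a union of some of them. Split $I$ into disjoint sets $J$ and $L$ with $|J|\leq k$, and put $s=t-S_L(x_L)-Y_J(x_J)$. On $F(x_I)$ the event $A$ is equivalent to $\tilde S_{L^c}\geq s$.

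Consider the measure on the coordinates in $L^c$ given by
$$\nu(x')=\mu(x_I)\,h(x_I,x'_{I^c})\,\mathbf 1\{x'_J=x_J\}\,\mu'(x'_{I^c}).$$
Its density with respect to $\mu'$ has degree at most $2k$, and its total mass is at most $e^kf(x_I)$. Since $\mu_i\leq\mu_i'$ outside $B_i$, Lemma 10 gives
$$f(A\cap F(x_I))\leq\nu(\tilde S_{L^c}\geq s)\leq K^{k+|L|}f(x_I)\,\pi_L(s)^{3/4}.$$

Put $\delta(x_L)=\mu'\big(S_{L^c}\geq t-S_L(x_L)\big)$ and $n_L=|L|+3k$. Under $\mu'$, both $\tilde S_{L^c}$ and $Y_{L^c}$ are nondecreasing functions of the independent variables $a_i(X_i)$. Increasing events of independent real variables are nonnegatively correlated (Harris, 1960). By Lemma 11(b), it follows that $\delta(x_L)\geq4^{-k}U_{n_L}(x_J)\,\pi_L(s)$. Thus, for every such splitting of $I$,
$$f(A\cap F(x_I))\leq K^{k+|L|}f(x_I)\Big(\frac{\delta(x_L)}{U_{n_L}(x_J)}\Big)^{3/4}. \tag{12}$$
If $F(x_I)$ is not contained in $Z$, then $U_{n_L}(x_J)>w$, because $n_L\leq(\lfloor|I|/k\rfloor+4)k$.

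*5. Summation.* Write $h_J=E_\mu[h\mid X_J]$, so that $h_J(x_J)=f(x_J)/\mu(x_J)\geq0$. Möbius inversion gives
$$h_I=\sum_{T\subseteq I}\ \sum_{J\subseteq T}(-1)^{|T\setminus J|}h_J.$$
The inner sum vanishes when $|T|>k$, since each summand of $h$ ignores some coordinate in $T$. Therefore, with $L=I\setminus J$,
$$f(x_I)\leq\sum_{J\subseteq I,\ |J|\leq k}2^{|L|}f(x_J)\,\mu(x_L). \tag{13}$$

For $f(x_I)>0$, multiply (13) by $f(A\cap F(x_I))/f(x_I)$. In each term bound this ratio by (12), using the splitting of that term. Sum over the configurations outside $Z$, and apply (11) for each fixed $x_L$. This yields
$$f(A\setminus Z)\leq K^kw^{1/k-3/4}\sum_{x_L\text{ large}}K^{|L|}\mu(x_L)\,\delta(x_L)^{3/4}, \tag{14}$$
where the sum also runs over all sets $L$.

Expanding the product of the identities (6) shows that
$$\sum_{x_L\text{ large}}2^{-|L|}\mu(x_L)\,\delta(x_L)\leq e^k\delta.$$
By Hölder's inequality, the sum in (14) is at most $(e^k\delta)^{3/4}\prod_i(1+8K^4p_i)^{1/4}$. Since $\sum_ip_i\leq k/3$, there is an absolute constant $K_0$ such that (10) and (14) give
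$$f(A)\leq w^{1/k}\Big(80e+K_0^k(\delta/w)^{3/4}\Big).$$
Choosing $w=K_0^{4k/3}\delta$ we conclude that $f(A)\leq(80e+1)K_0^{4/3}\,\delta^{1/k}$. ■

## 7. The Worst-Case Loss of Naïve Bayes

Let $\Lambda_k(\delta)$ be the supremum of $P_e-P_e^*$ over all problems with two classes of order $k$ and $\hat P_e\leq\delta$. The dimension, alphabets, marginals and priors are unrestricted.

**Theorem 13** *Let $K$ be the constant of Theorem 12. If all $M$ classes are of order $k$, then*
$$P_e\leq K(M-1)\,\hat P_e^{\,1/k}.$$
*Moreover, for all $k\geq2$ and $0<\delta\leq1$,*
$$\frac1{16}\,\delta^{1/k}\leq\Lambda_k(\delta)\leq K\,\delta^{1/k}.$$

**Proof** Let $\hat e_c$ be the probability of $\hat c(X)\neq c$ under $\hat f(\cdot|c)$. On the support of $\hat f(\cdot|c)$, this event is the union of the $M-1$ half-spaces $A_{cc'}$. Each of them has probability at most $\hat e_c$ under $\hat f(\cdot|c)$. Theorem 12 and Jensen's inequality give
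$$P_e\leq K(M-1)\sum_cP(c)\,\hat e_c^{1/k}\leq K(M-1)\,\hat P_e^{\,1/k}.$$
This also proves the upper bound on $\Lambda_k$. For the lower bound take $\eta=\delta^{1/k}/4$ in (1). ■

The proof of the upper bound uses only that comparisons between two classes are half-spaces. It therefore applies to any classifier that maximizes real additive scores, with $\hat P_e$ replaced by the error of that classifier under the distributions $\hat f(\cdot|c)$. Examples are logistic regression and, for a fixed training sample, Naïve Bayes with smoothed estimates.

## 8. Summary

For two classes with interactions of order at most $k$, where $k\geq2$, the worst-case loss of Naïve Bayes is the $k$th root of its nominal error, up to absolute constants (Theorem 13). The underlying comparison holds for every half-space (Theorem 12), although the true distribution may be almost singular to the model (Example 2).

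The constant produced by the proof of Theorem 12 is very large. For numerical bounds one should use Theorem 6 and Corollary 7, whose exponent is $4k+4$. We have not determined the best constant in Theorem 12, the best exponent in Theorem 6, or the best dependence on the number of classes.
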